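# Minimum and Maximum Combiners for Multi-Class Pattern Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary analysis of order statistics combiners assigns the same error reduction to the minimum and the maximum of $N$ classifier outputs. This article shows that the tie is peculiar to two classes. For unbiased Gaussian errors that are i.i.d. across classes and arbitrarily correlated across classifiers, the minimum is never worse than the maximum. It is strictly better whenever there are three or more classes whose posteriors are not all equal. The proof rests on a general fact: a right-skewed noise selects a stochastically worse class than its mirror image does. For independent classifiers with Gaussian or heavier-tailed errors, every rank below the median is likewise better than the corresponding rank above it. Light tails reverse the ordering, and we determine exactly when the reversal holds for all ranks. Finally, we quantify the gap. Around a junction of three classes it integrates to twice a third cumulant. With many classes, the minimum tolerates as much Gaussian noise as the best weighted average, while the maximum tolerates only as much as the worst classifier.

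## 1 Introduction

An order statistics combiner sorts the outputs that $N$ classifiers give for each class, and keeps the output of a fixed rank. Tumer and Ghosh [16, 17] showed that, to first order, its error in excess of the Bayes rate is proportional to the variance of the corresponding order statistic of the noise. For symmetric noise, ranks $r$ and $N+1-r$ have the same variance, so their table of Gaussian reduction factors has a single column for the minimum and the maximum. They remark informally that the minimum is less exposed to an isolated error. Their analysis cannot register such a difference, because it reduces a multi-class problem to the two locally dominant classes. We ask whether one of these two combiners is in fact always the better one.

Fixed combining rules have since been studied through error sensitivity [10], simulation [1] and two-class error formulas [11], and the boundary analysis has been extended to weighted averages [7]. The closest earlier work is in the theory of choice. There it is classical that pairwise comparisons cannot distinguish a noise from its mirror image [20]. Carson, Sun and Sun [3] compare the Gumbel law with its mirror image, and find that the latter selects the best alternative more often. Di Tillio, Ottaviani and Sørensen [5] rank order statistics by their information about a single parameter. We know of no earlier comparison of a general noise with its mirror image over all posterior vectors, and of no theorem that orders the minimum and maximum combiners.

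The analysis below:

- shows that a standard notion of skewness orders a noise and its mirror image, for any number of classes and any posteriors (Result 1);
- orders every pair of mirror ranks for independent Gaussian or heavier-tailed errors, and characterizes the errors for which the order is always reversed (Results 3 and 4);
- proves that the minimum beats the maximum under every nonsingular Gaussian correlation structure (Result 5); and
- measures the advantage for three classes and for many classes (Results 2 and 6).

Section 2 sets up the error model, and Section 3 treats skewed noise in general. Section 4 applies this to independent classifiers, and Section 5 to correlated ones. Section 6 discusses the scope of the results.

## 2 Added Error with Several Classes

Fix an input, and let $p_1,\dots,p_L$ be the posterior probabilities of the classes. The $i$th output of classifier $m$ is
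$$f_i^m=p_i+\eta_i^m,\qquad m=1,\dots,N.$$
As in [16], the error vectors $\eta_i=(\eta_i^1,\dots,\eta_i^N)$ are i.i.d. across classes. We also assume that $\eta_i$ and $-\eta_i$ have the same law, as they do in the unbiased Gaussian model of [16].

A *combiner* is a function $C:\mathbb R^N\to\mathbb R$ with $C(y+t\mathbf 1)=C(y)+t$. Its output for class $i$ is $p_i+Z_i$, where the $Z_i=C(\eta_i)$ are independent copies of a variable $Z$. The *mirror* of $C$ is the combiner $y\mapsto-C(-y)$, whose noise has the law of $-Z$. In particular, the mirror of the $r$th smallest output is the $(N+1-r)$th smallest.

Let $J$ be the class with the largest combined output. The added error at this input is
$$a_Z(p)=\max_i p_i-E\,p_J,$$
and the overall added error $E_{add}$ is its average over the inputs. If the classes are numbered so that $p_1\ge\dots\ge p_L$, then
$$a_Z(p)=\sum_{k=1}^{L-1}(p_k-p_{k+1})\,P(J>k).\tag{1}$$

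We say that one noise, or combiner, **dominates** another if its $P(J>k)$ is no larger, for every $L$, every such $p$ and every $k$. It then has no larger $E_{add}$, whatever the distribution of the inputs. We say that it **strictly dominates** if, in addition, its added error is strictly smaller whenever $L\ge3$ and the $p_i$ are not all equal.

We let $p$ range over all of $\mathbb R^L$. For order statistics this is the same as allowing all posterior vectors and all noise levels, since a common shift or rescaling does not change $J$.

For two classes, $a_Z(d,0)=|d|\,P(Z_1-Z_2>|d|)$. This is unchanged when $Z$ is replaced by $-Z$, and
$$\int_{-\infty}^{\infty}a_Z(d,0)\,dd=\operatorname{Var}Z.\tag{2}$$
If $d$ varies linearly with slope $s$ across the class boundary, Equation 2 gives the formula $E_{add}=s\sigma_b^2/2$ of [16]. Any difference between a combiner and its mirror must therefore involve a third class.

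## 3 Combining with Skewed Noise

### 3.1 Background

Throughout, the distribution function $F$ of $Z$ is continuous, and strictly increasing where $0<F<1$. Let $Q$ be its quantile function, and put
$$S(u)=Q(u)+Q(1-u).$$
We call $Z$ **right-skewed** if $S$ is nondecreasing on $[\frac12,1)$, and **left-skewed** if $-Z$ is right-skewed. This notion goes back to Doksum [6]; see also [13]. The function $S$ is constant exactly when $Z$ is symmetric about some point.

A tilde marks quantities that belong to $-Z$, so that $\tilde Q(u)=-Q(1-u)$. Define
$$T_d(u)=F(Q(u)+d).$$
This is the probability that a class beats a rival trailing it by $d$, given that its own noise is at quantile $u$. It is nondecreasing in $u$. Since $Z_1-Z_2$ is symmetric,
$$\int_0^1T_d\,du=\int_0^1\tilde T_d\,du.\tag{3}$$

### 3.2 Comparing Two Classes

Let $Z$ be right-skewed, let $d\ge0$, and let $w$ be bounded and nondecreasing on $(0,1)$. Write $\chi(u,v)$ for the indicator of $Q(v)-Q(u)>d$. Then
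$$1-T_d(u)=\int_0^1\chi(u,v)\,dv,\qquad 1-\tilde T_d(u)=\int_0^1\chi(1-v,1-u)\,dv.$$
The reflection $(u,v)\mapsto(1-v,1-u)$ preserves area and exchanges the two sides of the line $u+v=1$. Hence
$$\int_0^1w\,(\tilde T_d-T_d)\,du=\iint_{u+v>1}\big[w(u)-w(1-v)\big]\big[\chi(u,v)-\chi(1-v,1-u)\big]\,du\,dv.$$

The first bracket is nonnegative, and the second vanishes unless $v>u$. If $v>u$ and $u+v>1$, then $v>\max(u,1-u)$, so $S(v)\ge S(u)$. This says that
$$Q(v)-Q(u)\ge Q(1-u)-Q(1-v),$$
so the second bracket is nonnegative too. Therefore
$$\int_0^1w\,\tilde T_d\,du\ \ge\ \int_0^1w\,T_d\,du.\tag{4}$$

The inequality is strict if $d>0$, $w$ is strictly increasing, and $Z$ is asymmetric with support $\mathbb R$. To see this, put $u_n=F(Q(\frac12)+nd)$, so that $u_n\uparrow1$. Since $S$ is not constant, $S(u_{n+1})>S(u_n)$ for some $n\ge0$. Then
$$Q(u_{n+1})-Q(u_n)=d>Q(1-u_n)-Q(1-u_{n+1}).$$
Both brackets are thus positive on an open set around $(u_n,v)$, for $v$ slightly larger than $u_{n+1}$.

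### 3.3 Comparing Any Number of Classes

Keep $Z$ right-skewed, let $p_1\ge\dots\ge p_L$, and fix $k<L$. With independent uniform variables $U_i$, realize the two sets of outputs together as
$$Y_i=p_i+Q(U_i),\qquad \tilde Y_i=p_i+\tilde Q(U_i).$$
Let $I$ be the index of the largest of $Y_1,\dots,Y_k$. For $i\le k$,
$$w_i(u)=P(I=i\mid U_i=u)=\prod_{l\le k,\ l\ne i}T_{p_i-p_l}(u)$$
is nondecreasing, and
$$P(J\le k)=\sum_{i\le k}\int_0^1w_i\prod_{j>k}T_{p_i-p_j}\,du.$$

In the product over $j>k$, every subscript is nonnegative. Replace these factors by their mirror versions, one at a time. At each step the remaining factors, including $w_i$, form a bounded nondecreasing weight, so Equation 4 applies. We obtain
$$P(J\le k)\le\sum_{i\le k}\int_0^1w_i\prod_{j>k}\tilde T_{p_i-p_j}\,du
=P\Big(\tilde Y_I>\max_{j>k}\tilde Y_j\Big)\le P(\tilde J\le k).\tag{5}$$
The equality holds because $I$ depends only on $U_1,\dots,U_k$. The last step holds because $\tilde Y_I\le\max_{i\le k}\tilde Y_i$. In this way we never apply Equation 4 to the factors of $w_i$, some of which have negative subscripts.

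Suppose also that $Z$ is asymmetric with support $\mathbb R$, that $L\ge3$, and that $p_k>p_{k+1}$. Each weight is then a product of $L-2\ge1$ positive, strictly increasing functions, so Equation 5 is strict. Together with Equation 1, this proves the following.

> **Result 1.** If $Z$ is right-skewed, then $-Z$ dominates $Z$. The dominance is strict if $Z$ is asymmetric and has support $\mathbb R$.

The Gumbel law is right-skewed, so the pair studied in [3] is a special case.

### 3.4 Error Regions at a Three-Class Junction

Now let $L=3$ and $E|Z|^3<\infty$, with no assumption on skewness. Shifting $Z$ changes nothing, so take $EZ=0$. Write $P_i=P(J=i)$, and let $\bar p$ be the mean of the $p_i$. Then
$$a_Z(p)-a_{-Z}(p)=\sum_{i=1}^3(p_i-\bar p)(\tilde P_i-P_i).$$
We integrate over the gaps $d=p_1-p_2$ and $e=p_1-p_3$. The area element is invariant under permutations of the classes, so the three terms contribute equally.

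In the first term, $p_1-\bar p=(d+e)/3$ and $P_1=\int T_dT_e\,du$. Put $T_d^\circ=T_d-\mathbf 1_{\{d>0\}}$. By Equation 3,
$$\tilde P_1-P_1=\int_0^1\big(\tilde T_d^\circ\tilde T_e^\circ-T_d^\circ T_e^\circ\big)\,du.$$
Moreover,
$$\int T_e^\circ(u)\,de=Q(u),\qquad\int d\,T_d^\circ(u)\,dd=-\tfrac12\big(\operatorname{Var}Z+Q(u)^2\big).$$
Hence $\iiint d\,T_d^\circ T_e^\circ\,dd\,de\,du=-\frac12EZ^3$, and the third moment ensures absolute convergence. The mirror term has the opposite sign, and $e$ contributes as much as $d$. Adding up gives:

> **Result 2.** For three classes, with $\kappa_3$ denoting the third cumulant,
> $$\iint\big[a_Z(p)-a_{-Z}(p)\big]\,dd\,de=2\kappa_3(Z).\tag{6}$$

Equation 6 is the three-class counterpart of Equation 2. The variance governs the error along a boundary, and the third cumulant separates mirror combiners where boundaries meet. For the maximum and minimum of two independent Gaussian errors of variance $\sigma^2$, the right side is $(4-\pi)\pi^{-3/2}\sigma^3$.

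## 4 Order Statistics of Independent Classifiers

### 4.1 Background

In this section the errors $\eta_i^m$ are independent copies of a symmetric variable $X$. Its quantile function $Q_X$ is assumed to have a positive continuous derivative $q_X$. Fix a rank $r>(N+1)/2$, and let $Z=X_{r:N}$. We need two tools for deciding whether $Z$ is skewed.

*Transfer between error laws.* The first tool uses van Zwet's ordering of symmetric laws by tail weight [18]. We have $Q(u)=Q_X(t(u))$, where $t(u)$ is the quantile function of the Beta$(r,N+1-r)$ law. That law is stochastically larger than its reflection. For $u>\frac12$ this gives
$$t(u)\ge\max\{t(1-u),\,1-t(1-u)\}.$$
Let $Y$ be a second error law of the same kind, and put $g=q_X/q_Y$, which is symmetric about $\frac12$. Write $S_X$ and $S_Y$ for the functions $S$ of $X_{r:N}$ and $Y_{r:N}$, and recall that $S'(u)=Q'(u)-Q'(1-u)$. If $g$ is nondecreasing on $[\frac12,1)$, then $g(t(u))\ge g(t(1-u))$, and so
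$$S_X'(u)\ge g(t(1-u))\,S_Y'(u),\qquad u>\tfrac12.\tag{7}$$
If $g$ is nonincreasing on $[\frac12,1)$, the reverse inequality holds.

*Counting sign changes.* The second tool is a sign-change argument of the kind used in [19]. Say that a function on $(0,\infty)$ has *type* $(+,-)$ if it is nonnegative before some $d_0\in[0,\infty]$ and nonpositive after it. Type $(-,+)$ is defined in the same way. Let $Z$ have a positive continuous density $f$ on $\mathbb R$, and put
$$H_c(d)=F(c+d)+F(c-d)-1.$$

If every $H_c$ has type $(+,-)$, then $Z$ is right-skewed. Otherwise, $S(u_1)>2c>S(u_2)$ for some $c$ and some $\frac12<u_1<u_2$. The points $d_n=Q(u_n)-c$ then satisfy $0<d_1<d_2$ and $H_c(d_1)<0<H_c(d_2)$, a contradiction.

Since $H_c(\infty)=0$, the function $H_c$ has type $(+,-)$ whenever its derivative $f(c+d)-f(c-d)$ has type $(-,+)$.

### 4.2 Combining under Gaussian and Heavier-Tailed Errors

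Let $X$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put
$$\lambda=\varphi/\Phi,\qquad \mu=x+\lambda,\qquad \nu=1-\lambda\mu,\qquad\gamma=\mu^2-\nu.$$
Here $\mu(x)$ and $\nu(x)$ are the mean and variance of $x-X$ given $X<x$, so both are positive. Differentiation gives
$$\lambda'=-\lambda\mu,\qquad\mu'=\nu,\qquad\lambda''=\nu'=\lambda\gamma,\qquad\gamma'=2\mu\nu-\lambda\gamma.$$
Consequently,
$$(\Phi\gamma)'=2\Phi\mu\nu,\qquad(\Phi\gamma')'=\Phi\,(2\nu^2+3\lambda\mu\gamma).$$
Both $\Phi\gamma$ and $\Phi\gamma'$ vanish at $-\infty$, since $\lambda$ grows only linearly there. The first identity shows that $\gamma>0$, and the second then shows that $\gamma'>0$. Thus $\lambda$ is decreasing and convex, as is well known [15], and $\lambda''/\lambda$ is increasing.

For $d>0$, define
$$\Lambda(c,d)=\lambda(c+d)+\lambda(c-d),$$
which increases with $d$ by convexity. With $x=c-d$ and $z=c+d$,
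$$\Lambda^2\,\partial_c\partial_d\log\Lambda=\big[\lambda(x)+\lambda(z)\big]\big[\lambda''(z)-\lambda''(x)\big]+\lambda'(x)^2-\lambda'(z)^2.$$
Because $\gamma$ is increasing,
$$\lambda''(z)-\lambda''(x)\ge\gamma(x)\big[\lambda(z)-\lambda(x)\big],$$
$$\lambda'(x)^2-\lambda'(z)^2=\int_x^z\gamma\cdot(-2\lambda\lambda')\ge\gamma(x)\big[\lambda(x)^2-\lambda(z)^2\big].$$
These bounds give $\partial_c\partial_d\log\Lambda\ge0$. For $c>0$, the ratio $\Lambda(-c,d)/\Lambda(c,d)$ is therefore nonincreasing in $d$.

The density $f$ of $X_{r:N}$ is proportional to $\Phi(x)^{r-1}\Phi(-x)^{N-r}\varphi(x)$. Put $D(d)=\log f(c+d)-\log f(c-d)$. Then
$$\frac{D'(d)}{\Lambda(c,d)}=(r-1)-(N-r)\frac{\Lambda(-c,d)}{\Lambda(c,d)}-\frac{2c}{\Lambda(c,d)}.\tag{8}$$
For $c\le0$ the right side is positive, since $r-1>N-r$ and $\lambda$ is decreasing. For $c>0$ it is nondecreasing in $d$. In both cases $D'$ has type $(-,+)$, and so does $D$, because $D(0)=0$.

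By Section 4.1, every $H_c$ has type $(+,-)$, and $X_{r:N}$ is right-skewed. It is asymmetric, since $-\log f(x)$ is asymptotic to $(N-r+1)x^2/2$ at $+\infty$ and to $rx^2/2$ at $-\infty$.

Equation 7, with $Y$ Gaussian, carries both properties over to heavier tails. Such laws also have support $\mathbb R$, so Result 1 gives:

> **Result 3.** Suppose that $q_X(\Phi(x))\,\varphi(x)$ is nondecreasing for $x\ge0$. Then, for every $N$ and every $r>(N+1)/2$, rank $N+1-r$ strictly dominates rank $r$.

For Gaussian, logistic and Laplace errors, the function in the hypothesis is proportional to $1$, $\lambda(x)+\lambda(-x)$ and $\lambda(-x)$ respectively. All three laws are therefore covered. For such errors, nothing is ever gained by choosing a rank above the median.

### 4.3 Combining under Light-Tailed Errors

Write $\omega=t(1-t)$, and let $Y$ be the symmetric law with
$$q_Y(t)=\omega^{-2/3}.$$
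Its quantile function is the classical transformation that removes the leading skewness of a binomial proportion [2]. We show that $Y_{r:N}$ is left-skewed for every finite $N$.

Put $n=N+\frac13$ and $\theta=(r-\frac13)/n$, so that $\frac12<\theta<1$. At the point $y=Q_Y(t)$, the density of $Y_{r:N}$ is proportional to $e^{-n\psi(y)}$, where
$$\psi=-\theta\log t-(1-\theta)\log(1-t).$$
Let $z=\psi'(y)$, $\rho=\omega^{1/3}$ and $\varepsilon=2\theta-1$. Since $dt/dy=\rho^2$,
$$z=\frac{t-\theta}{\rho},\qquad\psi''(y)=\frac{3\omega+(t-\theta)(2t-1)}{3\rho^2}.$$
The last numerator is linear in $\theta$. It equals $t(2-t)$ at $\theta=0$ and $1-t^2$ at $\theta=1$, so it is positive. Thus $z$ increases from $-\infty$ to $\infty$, and we may regard $\psi''$ as a function $R(z)>0$. From $2t-1=\varepsilon+2z\rho$ we get
$$R(z)=\rho+\frac{2z^2}{3}+\frac{\varepsilon z}{3\rho},\qquad 1-4\rho^3=(\varepsilon+2z\rho)^2.$$

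For $z>0$, let $\rho_+$ and $\rho_-$ be the values of $\rho$ at $z$ and $-z$. Subtracting the two instances of the second equation gives
$$(\rho_--\rho_+)\big[\rho_-^2+\rho_-\rho_++\rho_+^2+z^2(\rho_-+\rho_+)\big]=\varepsilon z(\rho_-+\rho_+).$$
The bracket is at least $3\rho_-\rho_+$, and so
$$R(z)-R(-z)=\frac{\varepsilon z(\rho_-+\rho_+)}{3\rho_-\rho_+}-(\rho_--\rho_+)\ge0.\tag{9}$$

We now compare the slopes of the density at equal heights, a classical test for skewness [14]. Let $h(u)=1/Q'(u)$ be the density of $Y_{r:N}$ at its $u$th quantile. It rises from $0$ and returns to $0$, with $h'=-nz$. At the two points $u_-<u_+$ where $h$ has a given height $\xi$, let $z$ take the values $-z_-(\xi)$ and $z_+(\xi)$. The values of $\psi$ at these points agree, so
$$\int_0^{z_+}\frac{z\,dz}{R(z)}=\int_0^{z_-}\frac{z\,dz}{R(-z)}.$$
Equation 9 forces $z_+\ge z_-$, and hence
$$u_-=\int_0^\xi\frac{d\xi'}{nz_-(\xi')}\ \ge\ \int_0^\xi\frac{d\xi'}{nz_+(\xi')}=1-u_+.$$
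Thus, if $u<\frac12$ lies in the level set $\{h\ge\xi\}=[u_-,u_+]$, so does $1-u$. This gives $h(1-u)\ge h(u)$ for $u<\frac12$, which means that $Y_{r:N}$ is left-skewed. By the reversed form of Equation 7, $X_{r:N}$ is left-skewed whenever $\omega^{2/3}q_X$ is nonincreasing on $[\frac12,1)$.

This condition cannot be weakened. Suppose that $X$ has finite variance and that $q=q_X$ is continuously differentiable. Let $r/N\to t\in(\frac12,1)$. We use the standard expansion for central order statistics [4]. Write $X_{r:N}=Q_X(B)$, with $B$ Beta distributed, and put $\Delta=B-EB$. Then
$$E\Delta^2\sim\frac{\omega}{N},\qquad E\Delta^3\sim\frac{2\omega(1-2t)}{N^2},\qquad\operatorname{Var}\Delta^2\sim\frac{2\omega^2}{N^2},\qquad E\Delta^{2k}=O(N^{-k}).$$
Taylor expansion at $EB$ gives
$$Q_X(B)=Q_X(EB)+q\Delta+W,\qquad W=\tfrac12q'\Delta^2+o(\Delta^2).$$
Finite variance gives $|Q_X(u)|=O((u(1-u))^{-1/2})$. Values of $B$ outside a fixed neighborhood of $t$ therefore contribute exponentially little to the first three moments. It follows that
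$$\kappa_3(X_{r:N})=q^3E\Delta^3+3q^2\operatorname{Cov}(\Delta^2,W)+O(N^{-5/2}),$$
and hence
$$N^2\kappa_3(X_{r:N})\to2\omega(1-2t)q^3+3\omega^2q^2q'=3\,\omega^{4/3}q^2\,\frac{d}{dt}\big(\omega^{2/3}q\big).\tag{10}$$

If the upper ranks are never worse on three classes, Equation 6 makes these cumulants nonpositive. Then $\omega^{2/3}q$ is nonincreasing on $[\frac12,1)$. Combining the two directions with Result 1, we have:

> **Result 4.** Let $X$ have finite variance, and let $q_X$ be continuously differentiable. The following are equivalent.
>
> 1. For all $N$ and all $r>(N+1)/2$, rank $r$ dominates rank $N+1-r$.
> 2. For all such $N$ and $r$, rank $r$ has no larger added error than rank $N+1-r$ at every $p\in\mathbb R^3$.
> 3. The function $(t(1-t))^{2/3}q_X(t)$ is nonincreasing on $[\frac12,1)$.

Uniform errors satisfy the third condition, so for them the maximum dominates the minimum. The condition forces $X$ to be bounded. The choice between mirror ranks thus depends on the tails of the errors, which a table of equal variances cannot reveal.

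## 5 Correlated Classifiers

### 5.1 Introduction

Classifiers trained on the same data make correlated errors. For averaging, a common correlation $\delta$ changes the reduction factor from $1/N$ to $(1+\delta(N-1))/N$ [16]. For order statistics under general correlations, even the law of $Z$ has no simple form, but Result 1 needs only its skewness. In this section $N\ge2$, and the error vector $\eta=(\eta^1,\dots,\eta^N)$ of each class is centered Gaussian with a nonsingular covariance matrix $\Sigma$.

### 5.2 Combining under Arbitrary Correlations

Let $C$ be any convex combiner, for example the maximum or the mean of the $j$ largest outputs. Put
$$G=\frac{\mathbf 1^T\Sigma^{-1}\eta}{\mathbf 1^T\Sigma^{-1}\mathbf 1}.$$
This Gaussian variable is independent of $\eta-G\mathbf 1$. Since $Z=G+C(\eta-G\mathbf 1)$, the function $F$ is continuous and strictly increasing on $\mathbb R$.

Ehrhard's inequality [8] states that, for a Gaussian measure $P$, convex sets $A$ and $B$, and $0<\alpha<1$,
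$$\Phi^{-1}\big(P(\alpha A+(1-\alpha)B)\big)\ge\alpha\,\Phi^{-1}(P(A))+(1-\alpha)\,\Phi^{-1}(P(B)).$$
Applied to the sets $\{C\le x\}$, it shows that $\Phi^{-1}\circ F$ is concave, an observation also used in [12]. The inverse $\Gamma$ of this increasing function is convex. Therefore
$$S(\Phi(x))=\Gamma(x)+\Gamma(-x)$$
is nondecreasing for $x\ge0$, and $Z$ is right-skewed.

For the maximum, $Z$ is also asymmetric. Its right tail is at least that of the coordinate with the largest variance. Its left tail is at most that of $(\eta^1+\eta^2)/2$, whose variance is strictly smaller because $\Sigma$ is nonsingular. Result 1 now gives our main conclusion.

> **Result 5.** For centered Gaussian errors with any nonsingular covariance across classifiers, the minimum combiner strictly dominates the maximum combiner. More generally, every convex combiner is dominated by its mirror.

The classifiers may have different variances, and $\Sigma$ may vary from one input to another.

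### 5.3 Combining under a Common Correlation

Intermediate ranks are not convex, but they can be handled when the classifiers have a common variance and a common correlation $\delta\in(0,1)$. The noise of rank $r>(N+1)/2$ is then $Z+\tau G$. Here $Z$ is a multiple of the order statistic in Section 4.2, $G$ is an independent standard normal variable, and $\tau>0$.

The function $H_c$ of $Z$ extends evenly to $\mathbb R$, and adding $\tau G$ convolves it with a Gaussian density. At $d>0$, the convolution has the sign of
$$\int_0^\infty H_c(y)\,e^{-y^2/2\tau^2}\,\frac{\cosh(dy/\tau^2)}{\cosh(dd_0/\tau^2)}\,dy,$$
where $d_0$ is the point at which $H_c$ changes sign. (If $d_0=\infty$, the convolution is nonnegative.) The ratio of hyperbolic cosines decreases with $d$ for $y<d_0$ and increases with $d$ for $y>d_0$. The integral is thus nonincreasing in $d$, and type $(+,-)$ is preserved.

Asymmetry is preserved as well, because the Gaussian characteristic function is real and has no zeros. Hence rank $N+1-r$ strictly dominates rank $r$ in this model too.

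### 5.4 Combining over Many Classes

Return to a general $\Sigma$. For a set $M$ of classifiers, let $V(M)$ be the smallest variance of a weighted average of their errors, with nonnegative weights summing to one. Let $W$ be the optimal average. The tail estimate that follows is standard [9], and we include its short proof.

Optimality gives $\operatorname{Cov}(\eta^m,W)\ge V(M)$ for every $m\in M$. So $\eta^m=c_mW+\xi^m$, where $c_m\ge1$ and the vector $\xi$ is independent of $W$. Choose $K>0$ so that all the $\xi^m$ exceed $-K$ with probability at least $\frac12$. For $x>0$,
$$\tfrac12P(W>x+K)\le P\Big(\min_{m\in M}\eta^m>x\Big)\le P(W>x).$$
The $r$th smallest error exceeds $x$ exactly when some $N-r+1$ of the errors do. Its tail therefore satisfies
$$\log P(Z>x)\sim-\frac{x^2}{2V_r},\qquad V_r=\max_{|M|=N-r+1}V(M).\tag{11}$$
Consequently, $\max_{2\le j\le L}Z_j/\sqrt{2\log L}\to\sqrt{V_r}$ in probability.

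Let one class lead $L-1$ equally likely rivals by a fixed margin $d$, and multiply all errors by $d/\sqrt{2c\log L}$, where $c>0$. The noise of the leading class tends to $0$, while the largest noise among its rivals tends to $d\sqrt{V_r/c}$. This gives:

> **Result 6.** In this setting, as $L\to\infty$, the added error of rank $r$ tends to $0$ if $V_r<c$ and to $d$ if $V_r>c$. The same holds for any weighted average, with its variance in place of $V_r$.

Now $V_1$ is the variance of the best nonnegatively weighted average, and $V_N$ is the variance of the worst single classifier. The minimum thus attains the threshold of optimal weighting without any knowledge of $\Sigma$.

For unit variances and a common correlation $\delta\ge0$,
$$V_r=\frac{1+\delta(N-r)}{N-r+1},$$
which is the averaging factor of [16] for $N-r+1$ classifiers. With 15 independent classifiers, the two-class reduction factors of the minimum, median and maximum are $.301$, $.102$ and $.301$ [16]. The corresponding values of $V_r$ are $1/15$, $1/8$ and $1$.

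## 6 Discussion

A combiner and its mirror perform identically on every pair of classes. Once a third class competes, an unusually low output harms only the class that receives it, while an unusually high output can defeat all the others. Equations 4 and 5 turn this intuition into an inequality that holds for all posteriors, with no linearization and no limit on the noise level. The two-class analysis of [16] describes isolated boundaries, and Results 2 and 6 show what it omits at junctions and with many classes.

The assumptions on the errors matter. If one classifier adds a large constant to all its outputs, the maximum follows that classifier and the minimum ignores it, so either may win. Real ensembles show no uniform ordering. In the experiments of [16], the minimum beats the maximum in eight of nine settings on GENE1, but loses in six of nine on SOYBEAN1. Our results are theorems about the error model, and we report no new experiments.

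Two questions remain open. First, the errors for which the *lower* ranks always dominate are not fully characterized. Result 3 gives a sufficient condition. Equations 6 and 10 give, under the hypotheses of Result 4, the necessary condition that $(t(1-t))^{2/3}q_X(t)$ be nondecreasing on $[\frac12,1)$. Second, outputs normalized to sum to one have errors that are dependent across classes, and the argument of Section 3.3 does not cover them.
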